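# Transfer Learning for Precision Matrix Estimation with More Sources than Variables: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a sparse Gaussian precision matrix, in the matrix $L_1$ norm, from a large number $K$ of small source samples. The dimension is $p$, the column sparsity is $s\le\sqrt p$, and all spectra are bounded away from zero and infinity. Each source has $n\le s$ observations, and the target has at most $n$. Each source precision matrix lies within a small $L_1$ distance $h$ of the target. We show that the minimax error falls in steps as $K$ passes the integer powers of $p$. Suppose that $K\asymp p^\alpha$ for a non-integer $\alpha>1$, that $s$ is at most a small power of $p$, that $h\ge 1/s$, and that $\lceil\alpha\rceil<n\le h^{-6}$. Then, up to logarithmic factors, the minimax error is
$$h+h^{\lceil\alpha\rceil}\min\{s^{1/2}h,\ (sh)^{1/2}n^{-1/4}\},$$
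and a polynomial-time estimator attains it. When $h$ is a small constant and $\log s\ll n\le s^{1-\gamma}$ for a fixed $\gamma>0$, an error of order $h$ takes $p^{\Theta(\log s)}$ sources.

**Keywords:** Gaussian graphical model, higher-order bias correction, minimax lower bound

**Mathematics Subject Classification (2020):** 62H12, 62C20, 62H22

## 1 Introduction

The precision matrix of a Gaussian vector determines its conditional independence graph. With one sample of size $n$, bounded spectrum and $s$ nonzero entries per column, it can be estimated in the matrix $L_1$ norm at the rate $s\sqrt{\log p/n}$. Nodewise regression is one route to this rate (Meinshausen and Bühlmann, 2006; van de Geer et al., 2014), and Cai et al. (2016) develop the minimax theory.

Transfer learning supplements a small target sample with related source samples. Li et al. (2023) obtain minimax Frobenius rates when $\Omega^{(0)}\Sigma^{(k)}-I$ is approximately sparse, where $(0)$ labels the target and $(k)$ labels a source. That condition is convex in the source covariance, so it survives pooling. Zhao et al. (2024) treat Frobenius loss when the precision matrices differ in few entries. Zhang et al. (2021) recover a common support from many small tasks, assuming that the bias of the pooled covariance is small. In regression, pooling heterogeneous designs can inflate an $\ell_1$ contrast (Li et al., 2022), and He et al. (2024) remove this inflation when each source has many more than $s\log p$ observations. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) prove limits that come from not knowing how similar the sources are. In our problem the similarity level is known.

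Our starting point is the manuscript *Transfer Learning for Precision Matrix Estimation via Nodewise Regression*, cited below as TN. It measures similarity by $\max_k\|\Omega^{(k)}-\Omega^{(0)}\|_1\le h$. With bounded spectra, total sample size $N$ and further regularity conditions, it proves
$$\|\widehat\Omega-\Omega^{(0)}\|_1\lesssim s\Big(\frac{\log p}{N}\Big)^{1/2}+(sh)^{1/2}\Big(\frac{\log p}{N}\Big)^{1/4}.\tag{1}$$
Its Assumption 5 bounds the number of sources $K$, and TN remarks that this restriction might be relaxed.

We ask what any procedure can achieve once $K$ is large and the individual samples are small. An error of order $h$ is then unavoidable, so the natural guess is $h+s\sqrt{\log p/N}$. This guess can be wrong by a power of $s$ even when $K$ is an arbitrarily large fixed power of $p$. For sources of size $n$, define
$$r_L=h^L\min\{s^{1/2}h,\ (sh)^{1/2}n^{-1/4}\},\qquad L=2,3,\dots\tag{2}$$
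Under the conditions in the abstract, the minimax error for $K\asymp p^\alpha$ is $h+r_{\lceil\alpha\rceil}$ up to logarithms. Thus the quarter-power term of (1) has a counterpart in the minimax rate. It involves the size $n$ of one source rather than $N$, and each further factor $h$ costs about a factor $p$ in the number of sources. To our knowledge, no such rate has been established before.

The main contribution is the lower bound. It uses two populations of sources, each hiding $L$ layers of variables at random locations. The two targets are far apart, yet the populations have exactly the same law once any one layer is deleted.

Section 2 gives the setting, the lower bound and the estimator. Section 3 derives the staircase and the result for constant $h$. Section 4 lists what remains open. All remaining proofs are in the Appendix.

**Notation.** For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The $j$th column of $A$ is $A_j$, and $e_j$ is a coordinate vector. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Unless stated otherwise, the constants $c,C$ depend at most on $M_0$ below, and $c_L,C_L$ may also depend on $L$. Their values may change between occurrences.

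## 2 A Lower Bound and a New Estimator

### 2.1 Statistical setting and assumptions

**Assumption 1.** We observe $n_0$ vectors from $N(0,\Sigma^{(0)})$ and $n$ vectors from $N(0,\Sigma^{(k)})$ for each $k=1,\dots,K$, all independently. The eigenvalues of every $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$ lie in $[1/M_0,M_0]$, where $M_0\ge2$ is fixed.

**Assumption 2.** We have $n_0\le n\le s\le\sqrt p$, $s\ge2$ and $0<h\le h_0$, where $h_0<1$ is a sufficiently small constant depending on $M_0$.

With $\Delta^{(k)}=\Omega^{(k)}-\Omega^{(0)}$, the parameter space consists of the tuples obeying Assumption 1 that belong to
$$\mathbb G(s,h)=\Big\{\max_j\|\Omega^{(0)}_j\|_0\le s,\ \ \max_{k,j}\|\Delta_j^{(k)}\|_0\le s,\ \ \max_k\|\Delta^{(k)}\|_1\le h\Big\}.$$
This is the space used in TN, which allows $Cs$ nonzero entries per column of $\Delta^{(k)}$. Our upper bound does not use the sparsity of $\Delta^{(k)}$, so all results hold for any $C\ge1$.

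The minimax error $\mathcal R$ is the infimum of all $r$ for which some estimator satisfies
$$\sup_{\mathbb G(s,h)}\mathrm P\big(\|\widehat\Omega-\Omega^{(0)}\|_1>r\big)\le 1/4 .$$
Put $\tau=1\vee nh^2$, so that $r_L=s^{1/2}h^{L+1}\tau^{-1/4}$.

### 2.2 The lower bound

**Theorem 1.** *Fix an integer $L\ge2$. Under Assumptions 1–2 and $nh^6\le1$, for every $K\ge1$,*
$$\mathcal R\ge c_L\left[h+\frac{1}{(\log s)^{(L-1)(L+3)}}\min\left\{r_L,\ \Big(\frac{s}{Kn}\Big)^{1/2}\Big(\frac{p}{n\tau}\Big)^{L/2}\right\}\right].$$

This does not contradict (1). TN assumes bounded $K$, restricted strong convexity in every sample, and conditions on the diagonal entries and their estimates. We impose none of these.

The proof rests on a combinatorial fact. Fix an integer $m\ge0$. Consider sequences $\mathbf c=(I_1,\dots,I_L)$ of possibly empty intervals of $\{0,\dots,m\}$, not all empty. Call $\mathbf c$ a *cover* if its nonempty intervals, read from left to right, satisfy two conditions:

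- The first starts at $0$ and the last ends at $m$.
- Each one after the first starts either at the end of its predecessor, which we call an *overlap*, or one point later.

The sign of a cover is $\sigma(\mathbf c)=(-1)^{\text{number of overlaps}}$.

**Lemma 1.** *The number of covers is at most $2^L\binom{m+L}{L-1}$. For each $\ell$ there is an involution $\iota_\ell$ of the covers that changes only $I_\ell$. It fixes the cover whose only nonempty interval is $I_\ell$, and it reverses the sign of every other cover. In particular, $\sum_{\mathbf c}\sigma(\mathbf c)=1$.*

Here is how the lemma is used. Each cover becomes a Gaussian Markov chain joining one coordinate to a direction spread over nearly $s$ coordinates. The interval $I_\ell$ records, on a dyadic scale, how much the chain widens inside layer $\ell$. This widening is built into the target matrix. The source adds only links of small $L_1$ norm.

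We attach each chain with the sign of its cover. The signs sum to one, so reversing them all changes the target. By the involution $\iota_\ell$, the reversal cannot be seen without layer $\ell$. A test must therefore locate all $L$ layers at once.

The pairing resembles the parity argument for Sperner's lemma and the chromatic subdivisions of Herlihy and Shavit (1999). We compare the resulting Gaussian mixtures by the second moment method, as Cai and Zhou (2012) do for sparse covariance matrices.

### 2.3 New estimation procedure and its rate

Choose an integer $L$ with $2\le L<n$, and let $n'=\lfloor n/(L+1)\rfloor$. Let $\mathcal T_\lambda$ denote entrywise soft thresholding at
$$\lambda=C_\lambda\big(\sqrt{\log p/n'}+\log p/n'\big),$$
where $C_\lambda$ is a large constant depending on $M_0$.

1. Let $B$ be the inverse of the pooled sample covariance matrix of the first $\lceil K/2\rceil$ sources.
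2. In each remaining source, form sample covariance matrices $S_0,\dots,S_L$ from disjoint sets of $n'$ observations. Compute
$$W_0=B+\mathcal T_\lambda(B-BS_0B),\qquad W_i=W_{i-1}+B(I-S_iW_{i-1}),\quad 1\le i\le L.\tag{3}$$
3. Divide these sources as evenly as possible into $\lceil128\log p\rceil$ groups. Average $W_L$ within each group, and take the entrywise median of the averages.
4. In each column, keep the $s$ entries of largest magnitude. Call the result $\widehat\Omega$.

The procedure runs in polynomial time and does not use $h$. A single correction step is similar to the desparsification of Janková and van de Geer (2015). Repeating it on fresh data gives a stochastic Neumann series, as in Agarwal et al. (2017). Related higher-order corrections appear in Robins et al. (2008) and Kong and Valiant (2018). Step 3 is the classical median of means.

**Theorem 2.** *Under Assumptions 1–2, let $2\le L<n$ and $Knh^4\ge p$. Uniformly over $\mathbb G(s,h)$, with probability at least $1-1/p$,*
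$$\|\widehat\Omega-\Omega^{(0)}\|_1\le Ch+C^L\big(\bar r_L+s^{1/2}h^{L+2}\big)+(CL)^{L/2}\,s\Big(\frac{\log p}{Kn}\Big)^{1/2}\Big(\frac pn\Big)^{(L-1)/2},$$
*where $\bar r_L=h^L\min\{s^{1/2}h,\ (sh)^{1/2}(\log p/n)^{1/4}\}$ and $C$ does not depend on $L$.*

## 3 Consequences and Examples

### 3.1 The staircase

**Corollary 1.** *Fix $L\ge2$. Suppose that Assumptions 1–2 hold, that $L<n\le h^{-6}$, and that*
$$\frac{s^2\log p}{r_L^2}\Big(\frac pn\Big)^{L-1}\le Kn\le\frac{s}{r_L^2}\Big(\frac{p}{n\tau}\Big)^{L}.\tag{4}$$
*Then*
$$c_L\big\{h+(\log s)^{-(L-1)(L+3)}\,r_L\big\}\le\mathcal R\le C_L\big\{h+(\log p)^{1/4}\,r_L\big\}.$$
*For each $\alpha\in(L-1,L)$ there is $\gamma>0$ such that (4) holds for all large $p$ whenever $K\asymp p^\alpha$, $s\le p^\gamma$ and $h\ge1/s$.*

*Proof.* The right inequality in (4) makes $r_L$ the minimum in Theorem 1.

Since $r_L^2\le sh^6$ and $n\le s$, the left inequality gives $Knh^4\ge p$. It also bounds the last term of Theorem 2 by $C_Lr_L$. Moreover, $\bar r_L\le(\log p)^{1/4}r_L$, and $s^{1/2}h^{L+2}\le r_L$ because $\tau\le h^{-4}$.

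If $h\ge1/s$, then $s^{-L-1}\le r_L\le s^{1/2}$. Hence (4) holds whenever $s^{2L+4}p^{L-1}\log p\le K\le s^{-2L-1}p^L$, which proves the last statement. ∎

Table 1 gives two examples. In both, all sources converge to the target in the very norm used as the loss. Nevertheless, consistent estimation is impossible for $\alpha<3$ and possible for $\alpha>3$. If the sources shared one precision matrix, the single-sample rate would give an error of order $h$ from only $s^3$ of them.

**Table 1.** Minimax error, up to logarithmic factors, for $K\asymp p^\alpha$ and $s$ a sufficiently small power of $p$.

| Setting | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ | $4<\alpha<5$ |
|---|---|---|---|---|
| $h=s^{-1/9}$, $n=6$ | $s^{1/6}$ | $s^{1/18}$ | $s^{-1/18}$ | $h$ |
| $h=s^{-1/10}$, $n\asymp s^{2/5}$ | $s^{3/20}$ | $s^{1/20}$ | $s^{-1/20}$ | $h$ |

### 3.2 A constant similarity level

The construction also allows $L$ to grow with $s$. The next result does not need $nh^6\le1$.

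**Theorem 3.** *Fix $h\in(0,h_0]$ and $\gamma\in(0,1)$. Suppose that Assumptions 1–2 hold and $n\le s^{1-\gamma}$. There are constants $c_*,C_*>0$, depending only on $h,\gamma,M_0$, such that the following hold for all sufficiently large $s$.*

*(i) If $K\le p^{c_*\log s}$, then $\mathcal R\ge s^{\gamma/4}$.*

*(ii) If $K\ge p^{C_*\log s}$ and $n>\lceil\log s\rceil$, then $\mathcal R\le Ch$.*

In this regime, no fixed polynomial number of sources keeps the error bounded as $s\to\infty$.

## 4 Discussion

The average of the source precision matrices is within $h$ of the target, but small samples give direct access only to covariances. Converting one into the other requires corrections of increasing order. Our bounds show that, in the stated range, each order costs about a factor $p$ in the number of sources, whatever the method.

Several questions remain open. Our bounds do not match between the ranges (4); when $nh^2\le1$, they locate each transition only up to a factor $s$ and logarithms in $K$. We have not determined the heights of the steps for $n>h^{-6}$, nor the correct logarithmic factors. The staircase lower bound concerns the $L_1$ norm only, and we make no corresponding claim for the spectral norm.

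## References

N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

T. T. Cai, W. Liu and H. H. Zhou. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *The Annals of Statistics*, 44(2), 2016.

T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics*, 40(5), 2012.

A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *The Annals of Statistics*, 50(6), 2022.

Z. He, Y. Sun, J. Liu and R. Li. TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*, 2024.

M. Herlihy and N. Shavit. The topological structure of asynchronous computability. *Journal of the ACM*, 46(6), 1999.

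J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9(1), 2015.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84(1), 2022.

S. Li, T. T. Cai and H. Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association*, 118, 2023.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics*, 34(3), 2006.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12(2), 1973.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

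[TN] *Transfer Learning for Precision Matrix Estimation via Nodewise Regression*. Anonymous manuscript.

S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42(3), 2014.

Q. Zhang, Y. Zheng and J. Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. *ICML*, 2021.

B. Zhao, C. Ma and M. Kolar. Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624, 2024.

## Appendix: Technical Proofs

We first prove Lemma 1, then a general lower bound, and then the three theorems.

**Proof of Lemma 1.** Let $y_\ell$ be the largest point of $I_1\cup\dots\cup I_\ell$, with $y_\ell=-1$ if this union is empty. The sequence is nondecreasing and $y_L=m$, so it has at most $\binom{m+L}{L-1}$ possible values. Given the sequence, $I_\ell$ is either $[y_{\ell-1},y_\ell]$ or $[y_{\ell-1}+1,y_\ell]$, where $[x+1,x]$ means the empty set. This proves the count.

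Fix $\ell$ and the intervals at all other positions. Suppose that these are not all empty and extend to at least one cover. Let $x$ be the end of the last nonempty interval before position $\ell$. Let $y$ be the start of the first nonempty interval after it. The admissible choices of $I_\ell$ are as follows.

- If both exist and $y>x$: the intervals $[x,y]$, $[x+1,y]$, $[x,y-1]$ and $[x+1,y-1]$.
- If both exist and $y=x$: the interval $[x,x]$ and the empty set.
- If only $x$ exists: $[x,m]$ and $[x+1,m]$.
- If only $y$ exists: $[0,y]$ and $[0,y-1]$.

In each case exactly half of the choices have even cardinality. The number of overlaps is $\sum_j|I_j|-m-1$, so the choices can be paired with opposite signs. If all other intervals are empty, then $I_\ell=[0,m]$ and the sign is $+1$. ∎

### A general lower bound

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and use the following standard facts.

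**(F1)** Total variation distance is at most $H$. The quantity $H^2$ is subadditive over products and is at most the Kullback–Leibler divergence. Consequently, suppose two priors on $\mathbb G(s,h)$ have fixed targets at $L_1$ distance $2r$, and their data laws satisfy $H^2<1/4$. Then $\mathcal R\ge r$.

**(F2)** The centered bivariate Gaussian laws with precision matrices $\left(\begin{smallmatrix}1&\pm\theta\\ \pm\theta&1\end{smallmatrix}\right)$ have Kullback–Leibler divergence $2\theta^2/(1-\theta^2)$. This is at most $4\theta^2$ for $|\theta|\le1/2$.

**(F3)** Let $Q=N(0,I_p)^{\otimes n}$, and let $\Lambda(M)$ be the $Q$-density of $N(0,I+M)^{\otimes n}$. If $\|M\|_2,\|M'\|_2<1$, then
$$\int\Lambda(M)\Lambda(M')\,dQ=\det(I-MM')^{-n/2}.$$

**(F4)** For $0\le z\le1$, the Ornstein–Uhlenbeck operator $T_z$ multiplies the Hermite component of degree $j$ by $z^j$, and $T_z\Lambda(M)=\Lambda(z^2M)$. If $q\ge2$ and $z^2(q-1)\le1$, then $\|T_zg\|_{L^q(Q)}\le\|g\|_{L^2(Q)}$ (Nelson, 1973).

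For $L\ge2$, put
$$G=4L\,2^L\binom{\lfloor\log_2s\rfloor+L}{L-1}.$$

**Lemma 2.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Under Assumptions 1–2, let $L\ge2$, let $t_1\le t$ be powers of two, and let $0<a\le c_0h$. Suppose that*
$$t\le t_1^2,\qquad a^2t\le t_1,\qquad Gt\le s,\qquad \kappa:=C_0a\big(1\vee\sqrt{nG/t}\big)\le1.\tag{5}$$
*Put $\delta=16Gt^2/p$, and assume one of the following:*

*(a) $K\delta^{L/2}\le c_0$;*

*(b) $\kappa\le1/(2L+2)$ and $K\kappa^{2L+2}\delta^L\le c_L$, for a sufficiently small $c_L>0$.*

*Then*
$$\mathcal R\ge\tfrac12\,4^{-L}a^{L+1}G^{-5/2}(s/t_1)^{1/2}.$$

**Proof.** In this proof $C$ denotes an absolute constant. Let $m$ be the largest integer with $Gt2^m\le s$, and let $F$ be the number of covers. Lemma 1 gives $2+2LF\le G$. Also $\delta\le16s^2/(Gp)\le1$.

*Step 1: a Gaussian model of dimension at most $G$.* For $\eta=\pm1$, consider the centered Gaussian Markov chain
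$$X,\ Z_1,\ Y_1,\ \dots,\ Z_L,\ Y_L,\ U$$
with unit variances and consecutive correlations
$$\operatorname{corr}(X,Z_1)=a_0:=\frac{a}{G\sqrt{t_1}},\quad \operatorname{corr}(Z_\ell,Y_\ell)=\frac14,\quad \operatorname{corr}(Y_\ell,Z_{\ell+1})=a,\quad \operatorname{corr}(Y_L,U)=\frac{\eta a}G.$$
Its endpoints have correlation $\eta\rho$, where $\rho=4^{-L}a^{L+1}G^{-2}t_1^{-1/2}$.

Given a cover $\mathbf c$, delete the pairs $(Z_\ell,Y_\ell)$ with $I_\ell=\emptyset$. What remains is again a Markov chain, in which correlations multiply across the gaps. The *bridge* $(\mathbf c,\eta)$ is the conditional law of the remaining pairs given $(X,U)$.

For each $\ell$ and each nonempty interval $I$, create as many *relays* of type $(\ell,I)$ as there are covers with $I_\ell=I$. A relay $v$ is a pair of variables $(Z_v,Y_v)$, and it belongs to *layer* $\ell$. A *wiring* $\pi$ consists of one bijection for each type, from those covers to those relays. Including $X$ and $U$, there are $d\le G$ variables.

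For $\varepsilon=\pm1$, define a Gaussian law $\mu_{\varepsilon,\pi}$ on these variables. First draw $(X,U)\sim N(0,I_2)$. Then, conditionally independently over the covers $\mathbf c$, draw the relays assigned to $\mathbf c$ from the bridge $(\mathbf c,\varepsilon\sigma(\mathbf c))$.

Fix $\ell$. Let $\pi'$ equal $\pi$ on layer $\ell$ and $\pi\circ\iota_\ell$ on the other layers. Then
$$\mu_{+,\pi}\ \text{ and }\ \mu_{-,\pi'}\ \text{ agree after layer $\ell$ is deleted.}\tag{6}$$
Indeed, the cover fixed by $\iota_\ell$ has no relay outside layer $\ell$. Any other cover $\mathbf c$ occupies, under $\pi'$, the same relays outside layer $\ell$ that $\iota_\ell\mathbf c$ occupies under $\pi$. Its sign there is $-\sigma(\mathbf c)=\sigma(\iota_\ell\mathbf c)$, so the two bridges have the same marginal. Note also that $\pi\mapsto\pi'$ is a bijection of the wirings.

We next compute the precision matrix. For two vectors, or two matrices of equal size, put
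$$\Phi(r;V,W)=\frac{r^2(VV^\top+WW^\top)-r(VW^\top+WV^\top)}{1-r^2}.$$
A Gaussian Markov chain with unit variances has precision matrix $I+\sum\Phi(r_{ij};e_i,e_j)$, summed over consecutive variables with correlation $r_{ij}$. Call such a consecutive pair a *link* unless it is a relay.

The density of a bridge is the density of its chain divided by that of its endpoints. Since $\sum_{\mathbf c}\sigma(\mathbf c)=1$, the precision matrix of $\mu_{\varepsilon,\pi}$ is
$$\Theta=\Theta_*+\varepsilon\theta(e_Xe_U^\top+e_Ue_X^\top)+D_{\varepsilon,\pi},\qquad\theta=\frac{\rho}{1-\rho^2},\tag{7}$$
where
$$\Theta_*=I+\sum_v\Phi(\tfrac14;e_{Z_v},e_{Y_v}),\qquad D_{\varepsilon,\pi}=\sum_{\text{links}}\Phi(r_{ij};e_i,e_j)-F\rho\theta\,(e_Xe_X^\top+e_Ue_U^\top).$$

No link joins $X$ to $U$. Each relay variable lies in one link, with $|r_{ij}|\le a$. Each of $X$ and $U$ lies in $F$ links, with $|r_{ij}|\le a/G$. Hence $\|\Theta-\Theta_*\|_2\le Ca$.

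The same computation applies to the marginal law of $X$, $U$ and layer 1. It has at most $F$ bridges, and its links have correlations of magnitude $a_0$ or at most $a^2/G$. Its precision matrix therefore differs from the corresponding block of $\Theta_*$, in spectral norm, by at most
$$C(a/\sqrt{t_1}+a^2)\le Ca\sqrt{t_1/t},$$
where we used (5).

Define $A_{\varepsilon,\pi}=\kappa^{-1}(\Theta_*^{1/2}\Theta^{-1}\Theta_*^{1/2}-I)$. Let $A^{[1]}$ be its principal submatrix on $X$, $U$ and layer 1. The matrix $\Theta_*$ is block diagonal over the relays, is the identity on $(X,U)$, and has spectrum in $[4/5,4/3]$. So the $(X,U)$ block of $A$ is zero. For small $c_0$ and large $C_0$, the two spectral bounds and $d\le G$ give
$$\|A\|_2\le\tfrac12,\qquad n\|A\|_F^2\le t,\qquad n\|A^{[1]}\|_F^2\le t_1.\tag{8}$$

*Step 2: embedding in $\mathbb G(s,h)$.* Put $t_\ell=t$ for $\ell\ge2$. Assign a *width* $k_i$ to each variable $i$:

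- $k_X=1$ and $k_U=t2^m$.
- For a relay $v$ of type $(\ell,[x,y])$, let $k_{Y_v}=t2^y$. Let $k_{Z_v}=t2^x$ if $\ell\ge2$, and $k_{Z_v}=t_1$ if $\ell=1$.

Call a unit vector *$k$-flat* if it has $k$ nonzero entries, all of the same magnitude.

Let $b$ be the largest power of two with $Gb\le p$. Then $b\ge t2^m$ and $b>p/(2G)$. Give each variable its own block of $b$ coordinates of $\mathbb R^p$. Fix a $1$-flat vector $\xi_X$ and a $k_U$-flat vector $\xi_U$ in the blocks of $X$ and $U$.

For a variable $i$ in layer $\ell$, let $\mathsf H_i\in\mathbb R^{p\times b}$ vanish outside the rows of its block. On those rows, let it be block diagonal with orthonormal Hadamard blocks of order $k_i/t_\ell$.

Split $\{1,\dots,b\}$ into $t_\ell$ consecutive segments of equal length. Let $w_\ell\in\mathbb R^b$ have one entry $\pm t_\ell^{-1/2}$ in each segment, with independent uniform positions and signs. Each Hadamard block lies within a segment, so $\xi_i=\mathsf H_iw_\ell$ is $k_i$-flat. Let $J_w\in\mathbb R^{p\times d}$ have the orthonormal columns $\xi_i$. Define
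$$\Omega_*=I_p+\sum_v\Phi(\tfrac14;\mathsf H_{Z_v},\mathsf H_{Y_v}),$$
$$\Omega^{(0)}_\varepsilon=\Omega_*+\varepsilon\theta(\xi_X\xi_U^\top+\xi_U\xi_X^\top),\qquad \Delta=J_wD_{\varepsilon,\pi}J_w^\top .$$
Under hypothesis $\varepsilon$, the target is $\Omega^{(0)}_\varepsilon$. Each source independently draws a uniform wiring $\pi$ and independent vectors $w_1,\dots,w_L$. Its precision matrix is $\Omega^{(0)}_\varepsilon+\Delta$.

We check that these tuples belong to $\mathbb G(s,h)$. The nonzero part of $\mathsf H_{Z_v}\mathsf H_{Y_v}^\top$ is block diagonal, with blocks of order at most $t2^m$. So each target column has at most $1+t2^m\le s$ nonzero entries. Each column of $\Delta$ has at most $(F+1)t2^m\le s$.

A column of $\Delta$ indexed by the support of $\xi_i$ has $\ell_1$ norm $\sum_j|D_{ji}|\sqrt{k_j/k_i}$, and all other columns vanish. By the definition of a cover, a link that avoids $X$ joins widths within a factor of two. A link at $X$ is of one of two kinds:

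- It has correlation $a_0$ and ends at width $t_1$.
- It has correlation at most $a_0a$ and ends at width $t$.

In both cases $|r_{Xj}|\sqrt{k_j}\le a/G$, by (5). Summing over the links at each variable gives $\|\Delta\|_1\le Ca\le h$. The spectrum of $\Omega_*$ lies in $[4/5,4/3]$, so all spectra lie in $[1/2,2]$ for small $c_0$.

Finally, the two targets satisfy
$$\|\Omega^{(0)}_+-\Omega^{(0)}_-\|_1=2\theta\sqrt{t2^m}\ge2\rho\sqrt{s/(2G)}.\tag{9}$$

*Step 3: second moments.* Multiply each source observation by $\Omega_*^{1/2}$. Since $\Omega_*J_w=J_w\Theta_*$, its covariance becomes $I+\kappa J_wA_{\varepsilon,\pi}J_w^\top$. By (F4), the data of one source have $Q$-density
$$f_\varepsilon=T_{\sqrt\kappa}\,g_\varepsilon,\qquad g_\varepsilon=\mathrm E_{\pi,w}\,\Lambda(J_wA_{\varepsilon,\pi}J_w^\top).$$

Take independent copies $(\pi,w)$ and $(\pi',w')$, and write $A=A_{\varepsilon,\pi}$ and $A'=A_{\varepsilon',\pi'}$. The matrix $O=J_w^\top J_{w'}$ is diagonal. It equals $1$ on $X$ and $U$, and it equals $o_\ell=w_\ell^\top w'_\ell$ on layer $\ell$.

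Let $N_\ell$ be the number of common support points of $w_\ell$ and $w_\ell'$. The $N_\ell$ are independent $\mathrm{Bin}(t_\ell,t_\ell/b)$ variables, and $|o_\ell|\le N_\ell/t_\ell$. By (F3),
$$\|g_+-g_-\|_{L^2}^2=\mathrm E_{w,w'}\sum_{\varepsilon,\varepsilon'}\varepsilon\varepsilon'\,\mathrm E_{\pi,\pi'}\det(I-AOA'O)^{-n/2}.\tag{10}$$
If $N_\ell=0$, then $OA'O$ depends only on $A'$ with layer $\ell$ deleted. By (6), the law of that submatrix does not depend on $\varepsilon'$. Thus the sum in (10) vanishes unless every $N_\ell\ge1$.

To bound the remaining terms, put $M=|O|^{1/2}A|O|^{1/2}$, define $M'$ likewise, and let $S=\operatorname{sign}(O)$. The $(X,U)$ block of $A$ is zero, so (8) gives
$$n\|M\|_F^2\le|o_1|\,n\|A^{[1]}\|_F^2+\sum_{\ell\ge2}|o_\ell|\,n\|A\|_F^2\le\sum_\ell N_\ell.$$
The same bound holds for $M'$.

The determinant in (10) equals $\det(I-MSM'S)$. The matrix $MSM'S$ has spectral norm at most $1/4$ and trace norm at most $\|M\|_F\|M'\|_F$. Expanding the logarithm of the determinant gives
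$$\det(I-AOA'O)^{-n/2}\le\exp\big(\tfrac23n\|M\|_F\|M'\|_F\big)\le e^{N_1+\dots+N_L}.$$

Since $t^2/b\le\delta/8$, we have $\mathrm Ee^{N_\ell}\le\exp\{(e-1)\delta/8\}\le1+\delta/2$. It follows that
$$\mathrm E\big[e^{N_\ell}1\{N_\ell\ge1\}\big]\le2\,\mathrm E(e^{N_\ell}-1)\le\delta.$$
Therefore
$$\|g_+-g_-\|_{L^2}^2\le2\delta^L,\qquad\|g_+-1\|_{L^2}^2\le(1+\delta)^L-1\le2^L\delta.\tag{11}$$

*Step 4: Hellinger distance.* Since $T_{\sqrt\kappa}$ is a contraction, (11) gives
$$H^2(f_+,f_-)\le\|f_+-f_-\|_{L^1}\le\sqrt2\,\delta^{L/2}.$$
This is the bound needed in case (a).

For case (b), we show that every Hermite term of $g=g_+-g_-$ has degree at least $2L+2$. In what follows, sign changes act on all $n$ observations at once.

- The function $g$ is even in the coordinates of each layer, because $w_\ell$ is symmetric.
- Integrating out the coordinates of any one layer gives zero, by (6). So every term has degree at least two in each layer.
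- Changing the sign of the block of $U$ exchanges $g_+$ and $g_-$. So every term has odd degree in that block.
- The function $g$ is even, so the total degree is even.

These four facts prove the claim. Hence $\|f_+-f_-\|_{L^2}^2\le2\kappa^{2L+2}\delta^L$.

Let $q=2L+2$, so that $q\kappa\le1$. All Hermite terms of $g_+-1$ have degree at least two. By (F4) and (11),
$$\|f_+-1\|_{L^q}\le\|T_{\sqrt{q\kappa}}(g_+-1)\|_{L^2}\le q\kappa\,(2^L\delta)^{1/2}.$$
Markov's inequality now gives $Q(f_+<1/2)\le C_L\kappa^{2L+2}\delta^L$. Splitting the integral according to whether $f_++f_-\ge1/2$, we obtain
$$H^2(f_+,f_-)\le\int\frac{(f_+-f_-)^2}{f_++f_-}\,dQ\le2\|f_+-f_-\|_{L^2}^2+\tfrac12Q(f_+<\tfrac12)\le C_L\kappa^{2L+2}\delta^L.$$

In either case, the $K$ independent sources contribute at most $1/8$ to $H^2$. For the target, (5) gives $na^2\le t$, and we have $\theta\le a^3/\sqrt{t_1}$. By (F2), the target contributes at most
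$$4n_0\theta^2\le4a^4t/t_1\le4a^2<1/8.$$
The lemma follows from (F1) and (9). ∎

### Proofs of the theorems

**Proof of Theorem 1.** We first show that $\mathcal R\ge h/8$. Let every source have precision matrix $I_p$, and take the two targets
$$I_p\pm\frac{h}{8(s-1)}\sum_{j=2}^s(e_1e_j^\top+e_je_1^\top).$$
They are $h/4$ apart. By (F2), $H^2\le4n_0h^2/\{64(s-1)\}\le1/8$, so (F1) applies.

Let $t$ be the power of two in $(\tau/2,\tau]$, and let $t_1$ be the least power of two with $t_1\ge\sqrt t$. Then $t_1\le t\wedge\sqrt{2t}$ and $t\le n$. Note also that $\tau\le h^{-4}$ and $G\le C_L(\log s)^{L-1}$.

If $Gt>s$, then $r_L\le G^{1/2}\tau^{1/4}h^{L+1}\le G^{1/2}h$. The theorem then follows from $\mathcal R\ge h/8$.

Otherwise, for a small constant $\beta>0$ depending on $L$, define $a$ by
$$a^{L+1}=\beta^{L+1}G^{-L-1/2}\min\big\{h^{L+1},\ (Kn)^{-1/2}(p/n)^{L/2}t^{-(L-1)/2}\big\}.$$
Then $a\le\beta hG^{-1/2}$. It follows that
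$$a^2t\le h^2\sqrt\tau\sqrt t\le t_1,\qquad\kappa=C_0a\sqrt{nG/t}\le\sqrt2\,C_0\beta.$$
Moreover,
$$K\kappa^{2L+2}\delta^L=16^LC_0^{2L+2}Ka^{2L+2}n^{L+1}G^{2L+1}t^{L-1}p^{-L}\le16^L(C_0\beta)^{2L+2}.$$
For small $\beta$, Lemma 2(b) applies and gives
$$\mathcal R\ge c_L\,G^{-L-3}s^{1/2}\tau^{-1/4}\min\big\{h^{L+1},\ (Kn)^{-1/2}(p/n)^{L/2}\tau^{-(L-1)/2}\big\}.$$
Since $\tau^{-1/4-(L-1)/2}\ge\tau^{-L/2}$, this bound and $\mathcal R\ge h/8$ prove the theorem. ∎

**Proof of Theorem 2.**

*Step 1: the pilot estimate.* Let $\widehat\Sigma=B^{-1}$. Let $\bar\Sigma$ and $\bar\Omega$ be the averages of $\Sigma^{(k)}$ and $\Omega^{(k)}$ over the first $\lceil K/2\rceil$ sources. Apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^p$ points. This gives
$$\|\widehat\Sigma-\bar\Sigma\|_2\le C\sqrt{p/(Kn)}\le Ch^2$$
with probability at least $1-2e^{-p}\ge1-1/(2p)$. From now on we condition on pilot data that satisfy this bound.

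Put $R_k=I-B\Sigma^{(k)}=B(\widehat\Sigma-\Sigma^{(k)})$. The contrasts are symmetric, so $\|\Delta^{(k)}\|_2\le h$. For small $h_0$ we therefore have $\|B\|_2\le2M_0$ and $\|R_k\|_2\le Ch\le1$. The identity $R_k\Omega^{(k)}=\Omega^{(k)}-B$ gives
$$\Omega^{(k)}-B=R_kB+R_k^2\Omega^{(k)}.\tag{12}$$
Averaging (12) over the pilot sources yields $\|\bar\Omega-B\|_2\le Ch^2$. Hence $R_kB$ differs from $\Omega^{(k)}-\bar\Omega$ by at most $Ch^2$ in spectral norm. Each column of $R_kB$ is thus the sum of a vector of $\ell_1$ norm at most $2h$ and a vector of $\ell_2$ norm at most $Ch^2$.

*Step 2: the starting value.* Fix a source $k$ outside the pilot group, and put $E_i=B(S_i-\Sigma^{(k)})$. Then $B-BS_0B=R_kB-E_0B$.

Each entry $z$ of $E_0B$ is an average of $n'$ independent centered variables with bounded subexponential norms. For large $C_\lambda$, Bernstein's inequality gives $\mathrm P(|z|>\lambda)\le2p^{-6}$. By the Cauchy–Schwarz inequality, $\mathrm E(|z|-\lambda)_+^2\le Cp^{-3}$.

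Soft thresholding satisfies
$$|\mathcal T_\lambda(x+z)-x|\le(|x|\wedge2\lambda)+(|z|-\lambda)_+.$$
Combining this with Step 1 and (12), we obtain
$$\max_j\big\{\mathrm E\|(W_0-\Omega^{(k)})e_j\|_2^2\big\}^{1/2}\le\epsilon:=C\big\{\sqrt{h(h\wedge\lambda)}+h^2+p^{-1}\big\}\le C.\tag{13}$$
Since $n'\ge n/(3L)$ and $h\le1$, we also have $h\wedge\lambda\le C\{h\wedge\sqrt{L\log p/n}\}$.

*Step 3: the corrections.* The recursion (3) can be written as $W_i=R_kW_{i-1}+B-E_iW_{i-1}$. Therefore
$$W_L-\Omega^{(k)}=R_k^L(W_0-\Omega^{(k)})-\sum_{i=1}^LR_k^{L-i}E_iW_{i-1}.\tag{14}$$
The matrix $E_i$ is centered and independent of $W_{i-1}$. So each column of $\mathrm EW_L-\Omega^{(k)}$ has $\ell_2$ norm at most $(Ch)^L\epsilon$.

For fixed vectors $u$ and $v$,
$$\mathrm E(u^\top E_iv)^2\le C(L/n)\|u\|_2^2\|v\|_2^2,\qquad \mathrm E\|E_iv\|_2^2\le C(Lp/n)\|v\|_2^2.$$
By induction from (13), $\mathrm E\|W_ie_j\|_2^2\le C(CLp/n)^i$. Thus each entry of (14) has standard deviation at most
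$$\epsilon+CL\sqrt{L/n}\,(CLp/n)^{(L-1)/2}\le\nu:=(CL)^{L/2}n^{-1/2}(p/n)^{(L-1)/2}.$$
The last inequality enlarges $C$ and uses $L\ge2$ and $n\le\sqrt p$.

*Step 4: aggregation.* Let $V=\lceil128\log p\rceil$. We have $K\ge\sqrt p/h_0^4$, so for small $h_0$ each group contains at least $K/(6V)$ sources.

By Chebyshev's inequality, an entry of a group average deviates from its mean by more than $\zeta=C\nu\sqrt{V/K}$ with probability at most $1/8$. By Hoeffding's inequality, this happens in at least a quarter of the groups with probability at most $e^{-V/32}\le p^{-4}$. We exclude these events for all $p^2$ entries, at a total cost of at most $1/(2p)$.

Fix a column. Let $y$ be the error of its median estimate relative to $\Omega^{(0)}$, and let $\beta_g$ be the bias of the $g$th group average relative to $\Omega^{(0)}$. In coordinate $i$, at least half of the group errors have magnitude at least $|y_i|$. So at least a quarter of the groups have $|\beta_{gi}|\ge|y_i|-\zeta$. This gives
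$$|y_i|\le\zeta+\frac4V\sum_g|\beta_{gi}|.$$
Each $\beta_g$ is an average of columns of the contrasts, plus a vector of $\ell_2$ norm at most $(Ch)^L\epsilon$. Hence, for every set $T$ of at most $2s$ coordinates,
$$\|y_T\|_1\le2s\zeta+4h+4\sqrt{2s}\,(Ch)^L\epsilon.\tag{15}$$

Let $\omega$ be the true column, and let $T_0$ be a set of size $s$ containing its support. Let $T_1$ be the set kept in the last step of the procedure. The choice of $T_1$ gives $\|(\omega+y)_{T_0\setminus T_1}\|_1\le\|y_{T_1\setminus T_0}\|_1$. The error of the final column is therefore
$$\|y_{T_1}\|_1+\|\omega_{T_0\setminus T_1}\|_1\le2\|y_{T_0\cup T_1}\|_1.$$
Substituting $\zeta$ and $\epsilon$ into (15) proves the theorem. The term $p^{-1}$ in $\epsilon$ contributes at most $Ch$. ∎

**Proof of Theorem 3.** (i) Let $a=(c_0\wedge C_0^{-1})h$ and $L=\lfloor\eta\log s\rfloor$. By the inequality $\binom xy\le(ex/y)^y$, we can fix $\eta>0$ so small that
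$$G\le s^{\gamma/20}\qquad\text{and}\qquad(4/a)^{L+1}\le s^{\gamma/20}$$
for all large $s$. Let $t_1=t$ be the power of two in $[nG,2nG)$. For large $s$, the conditions (5) hold and
$$\delta\le64G^3s^{2-2\gamma}/p\le s^{2-\gamma}/p\le p^{-\gamma/2}.$$
Thus Lemma 2(a) applies whenever $K\le p^{\gamma L/8}$. It gives
$$\mathcal R\ge(a/4)^{L+1}G^{-3}(s/n)^{1/2}\ge s^{\gamma/4}.$$

(ii) Apply Theorem 2 with $L=\lceil\log s\rceil$. For small $h_0$, its second term is at most $2hs^{1/2}(Ch)^L\le2h$. If $K\ge p^{C_*\log s}$ with $C_*$ large, then $Knh^4\ge p$ and the third term is at most $h$. ∎
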